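\documentclass[a4paper,10pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{fact*}{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\abs}[1]{\lvert#1\rvert}

\begin{document}
\title{Invariant Subspaces and Fooling Sets for Spanning Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Fooling sets give lower bounds on the size of extended formulations. Khoshkhah and Theis proved that for the Spanning Tree polytope on $n$ nodes they never give more than $O(n^2)$.

  This note contains a simpler proof. Trees become linear maps, node sets become subspaces, and an inequality is tight exactly when the subspace is invariant. The bound then comes from counting the off-diagonal entries of an $(n-1)\times(n-1)$ matrix.
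  \par\medskip
  \textbf{Keywords:} Spanning Tree Polytope, Extended Formulations, Fooling Sets.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $n\ge 3$ and $[n]:=\{1,\dots,n\}$. The convex hull of the incidence vectors of all trees on $[n]$ is called the Spanning Tree polytope, $P_n$. By Edmonds~\cite{Edmonds}, it is the solution set of
\begin{align*}
  \sum_{e\in\binom{[n]}{2}} x_e &= n-1, &&\\
  \sum_{e\in\binom{S}{2}} x_e &\le \abs{S}-1 &&\text{for } S\subsetneq[n],\ \abs{S}\ge 2,\\
  x_e &\ge 0 &&\text{for } e\in\tbinom{[n]}{2}.
\end{align*}
With additional variables, $O(n^3)$ inequalities are enough~\cite{Martin,Wong}, while for reasons of dimension $\Omega(n^2)$ are needed.

For an inequality $s$ of the above system and a tree $T$, put $f(s,T):=0$ if $s$ is tight at $T$, and $f(s,T):=1$ if it is not. Pairs $(s_1,T_1),\dots,(s_r,T_r)$ form a \textit{fooling set of size $r$} if $f(s_i,T_i)=1$ for every $i$, and at least one of $f(s_i,T_j)$ and $f(s_j,T_i)$ vanishes whenever $i\ne j$. In that case no extended formulation has fewer than $r$ inequalities (see~\cite{FKPT}).

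Weltge~\cite{Weltge} bounded the size of fooling sets for $P_n$ by $O(n^{8/3}\log n)$, and Khoshkhah and Theis~\cite{KT} obtained the optimal order, $O(n^2)$. The rectangle covering number is an upper bound on the size of every fooling set, but it is too large to yield their theorem: it is $O(n^2\log n)$ by~\cite{KT2}, and Pelleriti and Pokutta~\cite{PP} recently proved a matching lower bound. The only earlier proof of the quadratic bound that we know of is the one in~\cite{KT}. We give a simpler one.

\begin{theorem}[Khoshkhah and Theis]\label{thm:main}
  The size of a fooling set for $P_n$ is $O(n^2)$. Explicitly, it is at most $2(n-1)(n-2)+1+\binom n2$.
\end{theorem}

We keep the averaging step of~\cite{KT}: some tree of the fooling set is tight for about half of its inequalities. To count these inequalities, Khoshkhah and Theis introduce node triples called witnesses, and prove four lemmas about them, among them a triangle lemma and a minimal-distance argument. We replace all of this by a change of basis. Like theirs, our count ends with the standard observation that two members of a fooling set cannot share a certificate for $f=1$. The only property of trees that we need is the classical one that their edges give bases of a vector space.

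\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
A linear map $A$ \textit{preserves} a subspace $W$ if $AW\subseteq W$. We recall a textbook fact.

\begin{fact*}
  If $A$ has an eigenbasis $u_1,\dots,u_d$ with distinct eigenvalues $\lambda_1,\dots,\lambda_d$, then the subspaces it preserves are exactly the spans of subsets of that basis.
\end{fact*}

Indeed, such spans are preserved. Conversely, if $W$ is preserved and $w\in W$ has a nonzero $u_p$-coordinate, then $W$ contains $\prod_{q\ne p}(A-\lambda_q I)\,w$, which is a nonzero multiple of $u_p$.

The theorem is a consequence of the following statement.

\begin{lemma}[Main Lemma]\label{lem:main}
  Let $V_1,\dots,V_r$ be subspaces of a $d$-dimensional vector space $V$, and let $A_1,\dots,A_r\colon V\to V$ be linear maps, each having $d$ distinct eigenvalues in the ground field. Suppose that
  \begin{itemize}
  \item[(a)] for every $i$, the map $A_i$ does not preserve $V_i$; and
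  \item[(b)] for all $i\ne j$, the map $A_i$ preserves $V_j$ or the map $A_j$ preserves $V_i$.
  \end{itemize}
  Then $r\le 2d(d-1)+1$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Lemma~\ref{lem:main}]
  By definition, no inequality occurs twice in a fooling set. After discarding at most $\binom n2$ pairs with nonnegativity inequalities, we are left with a fooling set $(S_1,T_1),\dots,(S_r,T_r)$, where each inequality is named by its node set.

  Let $V\subset\RR^n$ be the space of vectors with coordinate sum zero, and let $V_S$ be the subspace of those supported on $S$, so that $\dim V_S=\abs{S}-1$. Write $\delta_1,\dots,\delta_n$ for the unit vectors. For a tree $T$, the $n-1$ vectors $\delta_a-\delta_b$ with $\{a,b\}\in T$, $a<b$, span $V$ because $T$ is connected, so they form a basis. Let $A_T\colon V\to V$ have this eigenbasis, with eigenvalues $1,\dots,n-1$.

  The basis vectors lying in $V_S$ are those of the edges inside $S$. They span $V_S$ if and only if there are $\abs{S}-1$ of them. By the Fact, therefore,
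  \[
    f(S,T)=0 \quad\Longleftrightarrow\quad A_T \text{ preserves } V_S .
  \]
  So the maps $A_{T_i}$ and the subspaces $V_{S_i}$ satisfy (a) and (b) with $d=n-1$, and we get $r\le 2(n-1)(n-2)+1$.
\end{proof}

\subsubsection*{For the Main Lemma, we diagonalize one of the maps.}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
  By (b), there are at least $\binom r2$ pairs $(k,i)$ such that $A_k$ preserves $V_i$. Hence some $A_k$ preserves $V_i$ for at least $(r-1)/2$ indices $i$. Write all the maps as matrices in an eigenbasis $u_1,\dots,u_d$ of $A_k$.

  For each of these indices, $V_i$ is a coordinate subspace, by the Fact. As $A_i$ does not preserve it, we can choose a position $(p,q)$ with
  \[
    u_q\in V_i,\qquad u_p\notin V_i,\qquad (A_i)_{p,q}\ne 0 .
  \]
  Suppose that two indices $i\ne j$ received the same position. Then $u_q$ lies in both $V_i$ and $V_j$, whereas $A_iu_q$ and $A_ju_q$ have nonzero $u_p$-coordinates and lie in neither. This contradicts~(b). The chosen positions are thus distinct, and they are off the diagonal, so $(r-1)/2\le d(d-1)$.
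\end{proof}

This completes the proof of the theorem.

\begin{remark}
  The proof first picks a basis vector $u_q$, that is, an edge of $T_k$, and then asks where it is sent. Making the choices in this order also gives a shortcut through the argument of~\cite{KT}, with no linear algebra.

  Take $k$ such that $f(S_i,T_k)=0$ for at least $(r-1)/2$ indices $i$. For each of them the induced forest $T_k[S_i]$ is connected and $T_i[S_i]$ is not, so some edge $\{a,b\}$ of $T_k$ joins two components of $T_i[S_i]$. The path from $a$ to $b$ in $T_i$ then contains a node $z\notin S_i$. If $i\ne j$ received the same edge and the same node, both sets would contain $a,b$ and miss $z$, and both trees would join $a$ to $b$ through $z$, giving $f(S_i,T_j)=f(S_j,T_i)=1$. Hence again $(r-1)/2\le(n-1)(n-2)$.

  Here $(a,z,b)$ is a witness in the sense of~\cite{KT}, and the distinctness argument is Lemma~4 of that paper. There the node $z$ is fixed first, and Lemmas~5 and~6 are needed to move $a,b$ onto an edge of $T_k$.
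\end{remark}

\section{Conclusion and Outlook}
The quadratic bound is a statement about bases and subspaces, and it is not particular to graphs. Take any matroid of rank $d$ represented by $m$ vectors in $\RR^d$, and let $V_S$ be the span of a flat $S$. The rank inequality of $S$ is tight at a basis exactly when part of that basis spans $V_S$. So the same proof bounds the fooling sets of the base polytope by $2d(d-1)+1+m$. This may be compared with the $O(m^2)$ rectangle covering of Kaibel, Lee, Walter and Weltge~\cite[Proposition~2]{KLWW} for independence polytopes of arbitrary matroids.

One might hope to remove the averaging step too, by giving each pair with $f(S,T)=1$ one of $O(n^2)$ labels in advance, in such a way that no fooling set repeats a label. That is impossible: each label class would generate a rectangle on which $f=1$, and by~\cite[Corollary~5.1]{PP} a covering needs $\Omega(n^2\log n)$ such rectangles. We do not know the best constant in front of $n^2$ in Theorem~\ref{thm:main}.

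\end{document}
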